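# Limits of Design-Independent Convex Penalties for Block-Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression from $n$ observations with $k$ randomly located active groups of size $m$ and independent, symmetric group directions. For any convex penalty chosen before the design, we construct an incoherent, almost tight frame and a large-amplitude prior of this kind on which no tuning of the penalty removes more than a small fraction of the noise. For a family of dimensions with $m$ between $\log n$ and roughly $n^{1/3}$, this happens once $k$ is of order $n/m^2$, which is sharp. In contrast, a block-separable norm fitted to the design is near-optimal up to $k$ of order $n/m$, apart from a logarithm, on every almost tight frame of small block coherence, provided the directions are independent of the support.

## 1 Introduction

The lasso, the group lasso and their relatives share a convenient feature: the penalty is written down before the design matrix is seen, and only a tuning parameter is fitted afterwards. Candès and Plan [5] showed that little is lost in this way for ungrouped variables. When the support and signs are random, the lasso has near-optimal regression error at almost linear sparsity on every incoherent tight frame.

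Duarte, Bajwa and Calderbank [11] stated the corresponding result for $p$ groups of size $m$. For incoherent tight frames, their theorem gives the group lasso an error of $O(mk\sigma^2\log(pm))$ for up to $k\asymp n/(m\log(pm))$ active groups with independent directions. The journal version [1] adds a hypothesis on the design that can reduce this range by a factor of $m$. We ask whether some better convex penalty could attain the original range.

Our main result is that no penalty chosen before the design can do so. For every such penalty there are a design and a large-amplitude prior, both admissible in [11], for which the regression error is at least $(1-\eta)n\sigma^2$ under every tuning, where $\eta>0$ may be small. This is essentially the error of reporting the raw observations. For the family of dimensions in Theorem 1, with fixed $\eta$ and bounded redundancy, failure begins at $k\asymp n/m^2$ when $m$ lies between $\log n$ and roughly $n^{1/3}$. The group lasso succeeds below this level, so it has the best possible range, up to a constant, among all such penalties.

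We also show that the range stated in [11] becomes attainable when the Euclidean norm on each group is replaced by a norm constructed from the design. This requires only that the directions be independent of the support. We do not claim that these norms can be evaluated efficiently.

Section 2 fixes notation, Section 3 states the results, and Section 4 compares them with earlier work. The proofs are in the appendices.

## 2 Background and Notation

We observe $y=X\beta+z\in\mathbb R^n$, where $X=[X_1\ \dots\ X_p]$ has $N=pm$ unit-norm columns in blocks of size $m$. The noise $z\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $\beta$. For $b\in\mathbb R^N$ with blocks $b_i$, put $\|b\|_{2,1}=\sum_i\|b_i\|$ and $\|b\|_{2,\infty}=\max_i\|b_i\|$. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive numerical constants whose values may change.

The coherence $\mu$ is the largest absolute inner product of two distinct columns. The block coherence is
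$$\mu_B=\max\Big\{\max_{i\ne j}\|X_i^*X_j\|,\ \max_i\|X_i^*X_i-\mathrm{Id}\|\Big\}.$$

A *penalty* is any proper, lower semicontinuous, convex function $R:\mathbb R^N\to\mathbb R\cup\{\infty\}$. We call $b$ an *$R$-estimate* for $(X,y)$ if $R(b)<\infty$ and $b$ minimizes $\|y-Xb'\|$ over $\{b':R(b')\le R(b)\}$. Every minimizer of
$$\tfrac12\|y-Xb\|^2+\lambda R(b),\qquad\lambda>0,\tag{1}$$
is an $R$-estimate. So is every solution of the square-root version of (1), and of least squares under a constraint $R\le\ell$. A lower bound for all $R$-estimates therefore covers data-driven and oracle tuning. Since sublevel sets are convex, an $R$-estimate with residual $r=y-Xb$ satisfies
$$\langle r,X(b'-b)\rangle\le0\quad\text{whenever }R(b')\le R(b).\tag{2}$$

## 3 Regression Performance of Convex Penalties

Throughout, the block support $I$ of $\beta$ is uniform among the $k$-subsets of $\{1,\dots,p\}$. The lower bound uses priors of the form
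$$\beta_i=B\,s_i\,v_i\qquad(i\in I),\tag{3}$$
where $B>0$, the $v_i\in\mathbb R^m$ are fixed unit vectors, and the $s_i$ are independent fair signs. The directions are independent and the entries have zero median, as the model of [11] requires.

**Theorem 1.** *There is a numerical constant $C_0$ with the following property. Let $t$ be a power of $4$, let $L$ be an integer with $2\le L\le t/2$, and let $p=Ltm$ and $n=tm^2$. Suppose that $t\ge C_0\log^2N$, $0<\eta<1$, $B\ge\sigma N^6$, and*
$$C_0\max\Big\{\frac n{m^2},\ \frac{\sqrt{p\log N}}{\eta}\Big\}\le k\le\frac n{m\log N}.\tag{4}$$
*Then for every penalty $R$ there are a design $X$ and unit vectors $v_1,\dots,v_p$ such that:*

*(a) $\|XX^*-L\,\mathrm{Id}\|\le1/N$ and $\mu_B\le2/\sqrt t$. Moreover, $\mu\le1/m$ if $L=2$ or $t\ge C_0m\log N$.*

*(b) Under the prior (3), with probability at least $1-C/N$, every $R$-estimate $\widehat\beta$ obeys*
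$$\|X\beta-X\widehat\beta\|^2>(1-\eta)\,n\sigma^2.$$

*If $R$ is invariant under permutations of the blocks, then $\sqrt{p\log N}$ in (4) may be replaced by $\sqrt{(p/m)\log N}$.*

The penalty need not be separable, and it may depend on the dimensions and on $k$, $\sigma$ and $B$. The next result shows what changes when it may also depend on $X$.

**Theorem 2.** *There is a numerical constant $c_0>0$ with the following property. Suppose that $N\ge2$,*
$$\mu_B\le\frac{c_0}{\log N},\qquad 1\le k\le\frac{c_0\,p}{\|X\|^2\log N}.$$
*Let $\beta_i=\|\beta_i\|u_i$ for $i\in I$. The magnitudes are arbitrary, and the family of unit vectors $(u_1,\dots,u_p)$ has any joint law and is independent of $I$.*

*(a) There are norms $|\cdot|_i$ on $\mathbb R^m$, depending only on $X$ and $k$, such that, with probability at least $1-C/N$, every minimizer of (1) with $R(b)=\sum_i|b_i|_i$ and $\lambda=C\sigma\sqrt{\log N}$ obeys*
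$$\|X\beta-X\widehat\beta\|^2\le Cmk\sigma^2\log N.\tag{5}$$

*(b) If also $m\,(k\|X\|^2/p+\mu_B^2\log N)\le c_0$, the same holds for the group lasso, $|\cdot|_i=\sqrt m\,\|\cdot\|$.*

Together, the theorems locate the threshold for penalties that do not see the design.

**Corollary 1.** *Let $t,L,m,p,n$ be as in Theorem 1, with $m\ge C\log N$ and $n\ge CLm^3\log N$. Consider all designs with $\|X\|^2\le L+1$ and $\mu_B\le2/\sqrt t$, and all priors (3).*

- *If $k\le cn/m^2$, the group lasso satisfies (5) with probability at least $1-C/N$ for every such design and prior.*
- *If $Cn/m^2\le k\le n/(m\log N)$, then for every penalty there are such a design and prior for which, with probability at least $1-C/N$, all its estimates have error above $n\sigma^2/2$.*

Indeed, the assumptions give $\sqrt{p\log N}\le t=n/m^2$ and make $m\mu_B^2\log N$ small, while $mk\|X\|^2/p\le2k/t$.

## 4 Discussion and Related Work

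To see the size of the gap, take $L=2$, $m=t=n^{1/3}$, a fixed $\eta$, and the smallest $k$ allowed by (4). For large $n$ all hypotheses of [11, Theorem 1] hold, whatever its constants, and the right side of (5) is of order $n^{2/3}\sigma^2\log^{3/2}n$. The norm of Theorem 2 achieves this error, whereas the penalty fixed in advance has error above $(1-\eta)n\sigma^2$. For permutation-invariant penalties one may even take $t$ and $k$ of order $\log^3n$. The right side of (5) is then $\sqrt n\,\sigma^2$ up to logarithms.

In particular, [11, Theorem 1] does not hold as stated for large groups. Its Appendix A.3 equates the sum of the squared spectral norms of the row blocks of a matrix with the squared spectral norm of that matrix, and these can differ by a factor of $m$. The closest work to ours is the journal version [1], which adds the condition
$$k\le \frac{c}{\bar\mu_B^2\log N},\qquad \bar\mu_B^2=\max_j\frac1{p-1}\sum_{i\ne j}\|X_i^*X_j\|^2.$$
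Our designs have $\bar\mu_B^2\asymp1/t$, so they do not contradict [1]. They show that, in the regime of Corollary 1, no design-independent convex penalty can relax this condition by more than its logarithm. They also bear on the closing remark of [11], that an analysis of the ordinary lasso would need independent signs within groups. Independence across groups alone is indeed insufficient, for the lasso and for every other fixed convex penalty.

Earlier lower bounds have a different scope. Dalalyan, Hebiri and Lederer [10] treat the lasso under all tunings. Zhang, Wainwright and Jordan [16] treat coordinate-separable penalties, including nonconvex ones, on designs with strongly correlated columns. Bellec [2] bounds the error of seminorm penalties from below through a large-signal bias, and our examples also use large signals. Celentano and Montanari [7] bound the asymptotic estimation error of a broad class of symmetric convex penalties on Gaussian designs, and Tan, Yang and Rush [14] study rotationally invariant designs. The convex hull of the set of possible signals, which we use below, also appears in [7]. Theorem 1 is non-asymptotic, assumes neither symmetry nor separability, and gives a polynomial gap in regression error on incoherent, almost tight frames.

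Several ideas in the proofs are borrowed. Appendix A.1 is a quantitative relative of the classical fact that a monotone operator is single-valued almost everywhere. Appendix B follows the certificate scheme of [5, 11], uses the decoupling approach of [9, 15], and removes random signs by enlarging the support, an idea from [6]. Its additional ingredient is a family of norms that the certificate map contracts on average.

Our results have limitations. The lower bound uses amplitudes polynomially larger than $\sigma$ and strongly anisotropic directions, whose laws differ from block to block. It says nothing about spherically distributed directions. For penalties without permutation symmetry, we do not know whether the second term in the maximum in (4) is needed.

## A Proof of Theorem 1

We use Gaussian concentration, the Chernoff bound for hypergeometric variables, and the following two facts.

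**Lemma 1** (Talagrand [13]). *In a product probability space, let $d_T(x,A)$ be the distance from $0$ to the convex hull of the vectors $(1_{x_i\ne a_i})_i$, $a\in A$. Then $\mathbb E\,e^{d_T(x,A)^2/4}\le1/\mathbb P(A)$. Consequently, a convex $1$-Lipschitz function of independent signs exceeds its mean by $s$ with probability at most $Ce^{-cs^2}$.*

**Lemma 2** (see [12]). *For $m\ge3$, a $1$-Lipschitz function on $(S^{m-1})^k\subset\mathbb R^{km}$, with the uniform measure, deviates from its mean by $s$ with probability at most $2e^{-cms^2}$.*

Rescale so that $\sigma=1$. The constant $C_0$ is chosen last. Both versions of (4) imply
$$N\ge C_0,\qquad m\ge C_0\log N,\qquad\eta^2n\ge C_0^2\log N.\tag{6}$$
Events asserting the existence of an estimate are projections of Borel sets, so we work with completed measures.

**The design.** There are $t/2+1$ orthonormal bases of $\mathbb R^t$ such that vectors from different bases have inner product $\pm t^{-1/2}$ [3, 4]. Take $L$ of them, $\Phi^1,\dots,\Phi^L$. Index the blocks by pairs $(\phi,a)$, where $\phi$ belongs to one of these bases and $a\in\{1,\dots,m\}$ is the *label*. Identify $\mathbb R^n$ with $\mathbb R^t\otimes\mathbb R^m\otimes\mathbb R^m$ and define
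$$U_{(\phi,a)}x=\begin{cases}\phi\otimes e_a\otimes x,&\phi\in\Phi^1\quad\text{(first type)},\\ \phi\otimes x\otimes e_a,&\phi\notin\Phi^1\quad\text{(second type)}.\end{cases}$$
The matrix $U$ is a union of $L$ orthonormal bases, so $UU^*=L\,\mathrm{Id}$. For blocks of opposite types, $U_i^*U_j$ has a single nonzero entry, equal to $\pm t^{-1/2}$. For distinct blocks of the same type it is $0$ or $\pm t^{-1/2}\mathrm{Id}$, and it is always $0$ if $L=2$.

Let $Q$ permute the blocks uniformly at random and apply an independent Haar orthogonal matrix to each. Put $\bar X=UQ$, with columns $\bar x_j$. Let $X$ have columns
$$\frac{\bar x_j+\epsilon w_j}{\|\bar x_j+\epsilon w_j\|},\qquad\epsilon=N^{-3},$$
where the $w_j$ are independent standard Gaussian vectors.

**The signal.** Let $K\ge1$ be a numerical constant, fixed in A.2, and put $M=\lfloor k/(Kt)\rfloor$. Then $3\le M\le m$. Define $\psi(a)=1+(a\bmod M)$. Each fibre of $\psi$ has at most $2m/M$ elements, and $\psi(\psi(a))\ne a$ for all $a$. Set
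$$u_i=s_ie_{\psi(a)}\ \text{ for }i=(\phi,a)\in I,\qquad u_i=0\ \text{ otherwise},\qquad\beta=BQ^*u.$$
For each fixed $Q$, the law of $\beta$ has the form (3).

**A level of the penalty.** Let $\mathcal O$ be the set of vectors with exactly $k$ nonzero blocks, each of unit norm. Let $\nu$ be its uniform measure, so that $Q^*x\sim\nu$ for every $x\in\mathcal O$. The convex hull of $\mathcal O$ is
$$\mathcal K=\{x:\|x\|_{2,\infty}\le1,\ \|x\|_{2,1}\le k\}.$$
For $x\in\mathcal O$ put $\rho(x)=\min\{R(b):\|b-Bx\|_\infty\le N^4\}$. Let $\ell\le\infty$ be the least value with $\nu(\rho\le\ell)\ge1/N$, and set $A=\{x\in\mathcal O:\rho(x)\le\ell\}$. This set is compact and deterministic, and $\nu(\rho<\ell)\le1/N$.

Call an $R$-estimate $b$ *accurate* if $\|X(b-\beta)\|^2\le(1-\eta)n$. We use four conditions, in which $\kappa\in(0,1)$ is a numerical constant.

- **Size condition.** We have $(1-\eta/2)n\le\|z\|^2\le4n$, $\|U^*z\|_{2,\infty}\le2\sqrt m$, and $\|X-\bar X\|\le4N^{-2}$.
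- **Localization condition.** Every accurate estimate obeys $\|b-\beta\|_\infty\le N^4$.
- **Interior condition.** There is $\gamma\in(1-\kappa)\mathcal K$, depending only on $u$, with $U\gamma=Uu$.
- **Hull condition.** We have $\rho(Q^*u)\ge\ell$ and $\operatorname{dist}(Q^*\gamma',\operatorname{conv}A)\le D$, where
$$\gamma'=\gamma+\tau U^*z,\qquad\tau=\frac{\kappa k}{2p\sqrt m}.$$
Here $D=C\sqrt{\log N}$ in general, and $D=C\sqrt{(\log N)/m}$ for permutation-invariant $R$.

The size condition fails with probability at most $C/N$, by (6) and Gaussian concentration. For its last part, note that a column moves by at most $4\epsilon\sqrt n$ when $\|w_j\|\le2\sqrt n$. Sections A.1–A.3 show that all four conditions hold together with probability at least $1-C/N$.

Assume that they hold, and suppose that an accurate estimate $b$ exists. Its residual is $r=z-X(b-\beta)$. Expanding $\|z-r\|^2\le(1-\eta)n$ and using the bounds on $\|z\|$ gives
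$$\|r\|\le3\sqrt n,\qquad\langle r,z\rangle\ge\eta n/4.\tag{7}$$

By localization, $R(b)\ge\rho(Q^*u)\ge\ell$. For $x\in A$, choose $b'$ with $\|b'-Bx\|_\infty\le N^4$ and $R(b')\le\ell$. Since $\|X\|\le\sqrt N$ and $B\ge N^6$,
$$\big\|B^{-1}X(b'-b)-\bar X(x-Q^*u)\big\|\le2/N+8\sqrt k\,N^{-2}\le D.$$
Hence (2) yields
$$\langle r,\bar X(x-Q^*u)\rangle\le D\|r\|.$$
This inequality extends to all $x\in\operatorname{conv}A$. Take $x$ within distance $D$ of $Q^*\gamma'$, and observe that $\bar XQ^*(\gamma'-u)=\tau Lz$. Using (7) and $Ln=pm$, we obtain
$$\frac{\kappa\eta k\sqrt m}{8}\le\tau L\langle r,z\rangle\le(1+\sqrt L)D\|r\|\le6D\sqrt{pm}.$$
Thus $k\le48D\sqrt p/(\kappa\eta)$, which contradicts the applicable version of (4) when $C_0$ is large. So no accurate estimate exists.

It remains to fix the design. By Markov's inequality, part (b) holds for a set of $(Q,w_1,\dots,w_N)$ of probability at least $1/2$. The bound $\|X-\bar X\|\le4N^{-2}$ gives the first two assertions of (a).

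For the coherence, consider an off-diagonal entry of $\bar X^*\bar X$ that is not identically zero. For blocks of opposite types, it is $\pm t^{-1/2}$ times a product of two coordinates of uniform unit vectors in $\mathbb R^m$. For blocks of the same type, it is $\pm t^{-1/2}$ times an inner product of two independent such vectors. With probability at least $1-1/N$, all these coordinates and inner products are at most $C\sqrt{(\log N)/m}$ in absolute value. Therefore $\mu\le C\sqrt{(\log N)/(mt)}$ in general, and $\mu\le C(\log N)/(m\sqrt t)$ if $L=2$. Some realization thus satisfies both (a) and (b). ∎

### A.1 Localization condition

Condition on $\bar X$ and $\beta$. Fix a column index $j$ and condition also on all perturbations except $w=w_j$. Write $X(w)$ for the design, $x(w)$ for its $j$th column, and $b(j)$ for the $j$th scalar entry of $b$. Below, $\zeta$ denotes a quantity of the form $Ce^{-c\eta^2n}$.

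Let $\mathcal W(w)$ be the set of residuals $r$ of $R$-estimates $b$ for $(X(w),y)$, over all $y\in\mathbb R^n$, that satisfy
$$\|r\|\le3\sqrt n,\qquad\|X(w)(b-\beta)\|\le\sqrt n,\qquad b(j)-\beta(j)>N^4.$$
The function $f_w(v)=\sup_{r\in\mathcal W(w)\cup\{0\}}\langle r,v\rangle$ is $3\sqrt n$-Lipschitz. With $v$ standard Gaussian, let
$$\Omega=\{w:\mathbb E_vf_w(v)\ge3\eta n/16\}.$$
Gaussian concentration gives
$$\mathbb P_v\big(f_w(v)\le\eta n/8\big)\le\zeta\ \ (w\in\Omega),\qquad\mathbb P_v\big(f_w(v)\ge\eta n/4\big)\le\zeta\ \ (w\notin\Omega).\tag{8}$$

We claim that $\Omega$ has small measure. Let $v$ be independent of $w$, and put
$$w'=w\cos\alpha-v\sin\alpha,\qquad\alpha=\eta/200.$$
The pair $(w,w')$ is exchangeable. It can be realized as two conditionally i.i.d. vectors given a common Gaussian component, so Jensen's inequality gives
$$\mathbb P(w\in\Omega,\ w'\in\Omega)\ge\mathbb P(w\in\Omega)^2.\tag{9}$$

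Outside an event of probability $\zeta$, we have $\|w\|,\|w'\|\le2\sqrt n$ and $|\langle\bar x_j,v\rangle|\le\eta\sqrt n/48$, and if $w\in\Omega$ there is $r\in\mathcal W(w)$ with $\langle r,v\rangle>\eta n/8$. Let $P$ be the projection onto $\bar x_j^\perp$. For this $r$ we have $\langle r,Pv\rangle\ge\eta n/16$, whence
$$\langle r,P(w-w')\rangle\ge\frac{\eta n\sin\alpha}{16}-3\alpha^2n\ge c\eta^2n.$$
Also $x(w)=\bar x_j+\epsilon Pw+O(\epsilon^2n)$, and likewise for $w'$. Since $\epsilon\sqrt n/\eta^2$ is small by (6),
$$\langle r,x(w)-x(w')\rangle\ge c\epsilon\eta^2n.\tag{10}$$
By exchangeability, outside another event of probability $\zeta$, if $w'\in\Omega$ there is $r'\in\mathcal W(w')$ satisfying (10) with $w$ and $w'$ interchanged.

Suppose that both $r$ and $r'$ exist, and let $b,b'$ be the corresponding estimates. The identity
$$X(w)(b'-b)=X(w')(b'-\beta)-X(w)(b-\beta)+\big(b'(j)-\beta(j)\big)\big(x(w)-x(w')\big)$$
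shows that
$$\langle r,X(w)(b'-b)\rangle\ge-6n+cN\eta^2n>0,$$
again by (6). Thus $R(b')>R(b)$ by (2). The same argument with $r'$ gives $R(b)>R(b')$, which is impossible. The left side of (9) is therefore at most $2\zeta$, and $\mathbb P(w\in\Omega)\le\sqrt{2\zeta}$.

Now suppose that $\|z\|$ satisfies the bounds in the size condition. By (7), an accurate estimate with $b(j)-\beta(j)>N^4$ forces $f_w(z)\ge\eta n/4$. Since $z$ is independent of $w$, (8) bounds the probability of this by $\sqrt{2\zeta}+\zeta$. Negative deviations are handled by replacing $(R,\beta,z)$ with $(R(-\,\cdot),-\beta,-z)$. A union bound over $j$, together with (6), gives failure probability at most $C/N$.

### A.2 Interior condition

Write $Uu=\theta'+\theta''$, where $\theta'$ and $\theta''$ are the contributions of the blocks of the first and second type. Identifying $\mathbb R^M$ with the span of $e_1,\dots,e_M$, we have
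$$\theta'\in\mathbb R^t\otimes\mathbb R^m\otimes\mathbb R^M,\qquad\theta''\in\mathbb R^t\otimes\mathbb R^M\otimes\mathbb R^m.$$
The blocks $(\phi,a)$ with $\phi\in\Phi^2$ and $a\le M$ form an orthonormal basis of the first space. Those with $\phi\in\Phi^1$ and $a\le M$ form one of the second. Expanding $\theta'$ and $\theta''$ in these bases gives a vector $g$ with $Ug=Uu$ and at most $2tM\le2k/K$ nonzero blocks. For such a block $j=(\phi,a)$,
$$g_j=t^{-1/2}\sum_i\pm s_ie_{a'}.\tag{11}$$
The sum runs over the blocks $i=(\phi',a')\in I$ of the opposite type with $\psi(a')=a$, and the signs $\pm$ are deterministic. Since $\psi(\psi(a))\ne a$, the vector $e_{\psi(a)}$ does not occur in (11). Hence $g_j\perp u_j$ for every $j$.

The number of blocks of $I$ with a given label has mean $k/m\le t/\log N$. The number with label in a given fibre of $\psi$ has mean at most $2k/M\le4Kt$. Since $t\ge\log^2N$, the Chernoff bound shows that, with probability at least $1-1/N$, all these counts are at most $Ct/\log N$ and $CKt$, respectively.

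For such $I$, the norm of (11) is a convex function of the signs, with mean at most $C\sqrt K$ and Lipschitz constant at most $C/\sqrt{\log N}$. By Lemma 1 and a union bound, with probability at least $1-C/N$,
$$\|g\|_{2,\infty}\le C_1\sqrt K,$$
where $C_1\ge1$ does not depend on $K$. Choosing $K=16C_1^2$ gives $\|g\|_{2,1}\le k/2$.

Put $\omega=1/(1+C_1^2K)$ and $\gamma=(1-\omega)u+\omega g$. Then $U\gamma=Uu$ and $\|\gamma\|_{2,1}\le(1-\omega/2)k$. By orthogonality,
$$\|\gamma_j\|^2\le(1-\omega)^2+\omega^2C_1^2K=1-\omega\qquad\text{for all }j.$$
The condition thus holds with $\kappa=\omega/2$.

### A.3 Hull condition

Since $Q^*u\sim\nu$, the inequality $\rho(Q^*u)\ge\ell$ fails with probability at most $1/N$.

Next, fix $u$ satisfying the interior condition and $z$ with $\|U^*z\|_{2,\infty}\le2\sqrt m$. Each block of $\tau U^*z$ has norm at most $\kappa k/p$, so $\tau U^*z\in\kappa\mathcal K$. Thus $\gamma'$ is a point of $\mathcal K$ that does not depend on $Q$. Put $d(x)=\operatorname{dist}(x,\operatorname{conv}A)$. Writing $\gamma'$ as a convex combination of points of $\mathcal O$, we get from convexity, for every $s>0$,
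$$\mathbb E_Q\,e^{s\,d(Q^*\gamma')^2}\le\int e^{s\,d(x)^2}\,\nu(dx).\tag{12}$$

Let $\nu'$ be the product measure under which each block is uniform on the unit sphere with probability $k/p$ and is zero otherwise. Then $\nu=\nu'(\cdot\mid\mathcal O)$. Moreover $\nu'(\mathcal O)\ge1/(p+1)\ge1/N$, because $k$ is a mode of the binomial distribution. Two blocks differ by at most $2$ in norm, so $d(x)\le2d_T(x,A)$. Lemma 1 gives
$$\int e^{d(x)^2/16}\,\nu(dx)\le\frac1{\nu'(\mathcal O)\,\nu'(A)}\le N^3.$$
By (12) and Markov's inequality, $d(Q^*\gamma')\le8\sqrt{\log N}$ with probability at least $1-1/N$.

If $R$ is permutation-invariant, so is $A$. Conditionally on any support, $d$ then vanishes with probability at least $1/N$. Lemma 2 implies that its conditional mean is at most $C\sqrt{(\log N)/m}$, and hence that $\int e^{cm\,d(x)^2}\nu(dx)\le N^C$. Applying (12) and Markov's inequality gives the smaller value of $D$.

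## B Proof of Theorem 2

Take $\sigma=1$, and put $\Lambda=\|X\|^2$, $\delta=2k/p$, $q=2\lceil\log N\rceil$, and $\mathbb E_qY=(\mathbb E|Y|^q)^{1/q}$. We borrow the following consequence of the moment bound for sums of independent positive semidefinite matrices [8, Theorem A.1].

**Lemma 3.** *Let $H$ have at most $N$ columns and block rows $H_i$. Let $P$ retain each block row independently with probability $\delta$. Then*
$$\mathbb E_q\|PH\|^2\le C\big(\delta\|H\|^2+q\max_i\|H_i\|^2\big).$$

Let $|\cdot|_{i,*}$ be the dual of $|\cdot|_i$. In both parts of the theorem it will satisfy $\|\xi\|\le\sqrt m\,|\xi|_{i,*}$. Condition on $u_1,\dots,u_p$, and choose $\xi_i$ with $|\xi_i|_{i,*}=1$ and $\langle\xi_i,u_i\rangle=|u_i|_i$. Write $z=z'+z''$, where $z'$ is the projection of $z$ onto the range of $X_I$. We use two conditions.

- **Noise condition.** We have $\|z'\|\le\sqrt{km}+\sqrt{2\log N}$ and $\max_j|X_j^*z''|_{j,*}\le\lambda/2$.
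- **Certificate condition.** There is $\bar w$ with $\|\bar w\|\le2\sqrt{km}$ such that $X_i^*\bar w=\xi_i$ for $i\in I$ and $|X_j^*\bar w|_{j,*}\le1/2$ for $j\notin I$.

Assume both, and put $h=\widehat\beta-\beta$. Then
$$R(\widehat\beta)-R(\beta)\ge\sum_{i\in I}\langle\xi_i,h_i\rangle+\sum_{j\notin I}|h_j|_j\ge\langle\bar w,Xh\rangle+\tfrac12\sum_{j\notin I}|h_j|_j,$$
$$\langle z,Xh\rangle\le\|z'\|\,\|Xh\|+\tfrac\lambda2\sum_{j\notin I}|h_j|_j.$$
Comparing the values of (1) at $\widehat\beta$ and $\beta$ now gives
$$\tfrac12\|Xh\|^2\le\big(\|z'\|+\lambda\|\bar w\|\big)\|Xh\|,$$
which implies (5). It remains to define the norms and to show that both conditions hold with probability at least $1-C/N$.

### B.1 Construction of the norms

Put $\Delta=C(\delta\Lambda+q\mu_B^2)$, so that $q\Delta$ is small when $c_0$ is. Call a set $S$ of $2k$ blocks *good* if $\|X_S^*X_S-\mathrm{Id}\|\le1/2$ and the matrices
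$$H^{S,j}=(X_S^*X_S)^{-1}X_S^*X_j\qquad(j\notin S)$$
satisfy $\|H^{S,j}\|^2\le\Delta$. We first show that a uniform $S$ is good with probability at least $1-C/N$.

Let $G$ be $X^*X$ with its diagonal blocks set to zero, and let $G_j$ be its block columns. Then $\|G\|\le2\Lambda$ and $\|G_j\|^2\le2\Lambda$. Lemma 3 and the bound $p^{1/q}\le e$ give
$$\mathbb E_q\max_j\|PG_j\|^2\le C(\delta\Lambda+q\mu_B^2),\qquad\mathbb E_q\|PG\|^2\le C(\delta\Lambda^2+q\Lambda).$$
Let $P'$ be an independent copy of $P$. Applying Lemma 3 conditionally to $H=GP'$ gives
$$\mathbb E_q\|PGP'\|^2\le C(\delta^2\Lambda^2+q\delta\Lambda+q^2\mu_B^2)\le Cc_0.$$
If $E$ retains each block independently with probability $1/2$, then $PGP=4\,\mathbb E_E[EPGP(\mathrm{Id}-E)]$. Given $E$, the selectors on the two sides of $G$ are independent. Hence $\mathbb E_q\|PGP\|^2\le16\,\mathbb E_q\|PGP'\|^2$.

By Markov's inequality, each of $\|PGP\|^2$ and $\max_j\|PG_j\|^2$ exceeds $e$ times its moment bound with probability at most $N^{-2}$. Both increase with the selected set, whose size has median $2k$. Passing to a uniform $2k$-set therefore at most doubles these probabilities. Since the diagonal blocks of $X^*X$ are within $\mu_B$ of the identity, the claim follows.

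Now define a sub-Markov kernel $\Pi$ on $\{1,\dots,p\}\times S^{m-1}$. From the state $(j,a)$, draw a uniform $S$. If $S$ is good and $j\notin S$, put $g=H^{S,j}a$ and move to $(i,g_i/\|g_i\|)$, for $i\in S$, with probability $\|g_i\|^2/\Delta$. In all remaining cases, stop.

Let $\pi_0$ be the counting measure on the $N$ pairs $(j,e_l)$, and set $\pi=\sum_{r\ge0}2^{-r}\pi_0\Pi^r$. This measure has mass at most $2N$, and
$$\pi\Pi\le2\pi.\tag{13}$$
For part (a), define $|\cdot|_i$ as the dual of
$$|\xi|_{i,*}=\Big(\int|\langle a,\xi\rangle|^q\,\pi(i,da)\Big)^{1/q}.$$
Because $\pi\ge\pi_0$, we have $|\xi|_{i,*}\ge\|\xi\|_\infty\ge\|\xi\|/\sqrt m$, as required.

### B.2 Noise condition

Given $I$, the bound on $z'$ follows from Gaussian concentration. The vector $z''$ is Gaussian with covariance at most $\mathrm{Id}$, and $\|X_j\|^2\le2$. In part (a), therefore,
$$\mathbb E\sum_j|X_j^*z''|_{j,*}^q\le2N(2q)^{q/2},$$
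and Markov's inequality gives the required bound. In part (b), we use $|X_j^*z''|_{j,*}\le\|X^*z''\|_\infty$ and a Gaussian union bound.

### B.3 Certificate condition

Let $I'$ be a uniform $k$-set disjoint from $I$, and put $S=I\cup I'$. Set $s_i=1$ on $I$ and $s_i=-1$ on $I'$. Equivalently, we may draw a uniform $S$ and a uniform pairing of its elements, and then assign opposite signs within each pair by independent fair coins. For good $S$, let
$$w=X_S(X_S^*X_S)^{-1}(s_i\xi_i)_{i\in S}.$$
Then $X_i^*w=s_i\xi_i$ on $S$, and $\|w\|^2\le4km$. We show that, with probability at least $1-C/N$, the set $S$ is good and
$$|X_j^*w|_{j,*}\le1/4\qquad\text{for all }j\notin S.\tag{14}$$

In part (a), fix a good $S$, a pairing, an index $j\notin S$ and a unit vector $a$. With $g=H^{S,j}a$, we have $\langle a,X_j^*w\rangle=\sum_is_i\langle g_i,\xi_i\rangle$. The weights $\|g_i\|^2/\Delta$ sum to at most one, so the inequalities of Khintchine and Jensen give
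$$\mathbb E_s|\langle a,X_j^*w\rangle|^q\le\Big(2q\sum_i\langle g_i,\xi_i\rangle^2\Big)^{q/2}\le(2q\Delta)^{q/2}\sum_{i:\,g_i\ne0}\frac{\|g_i\|^2}{\Delta}\Big|\Big\langle\frac{g_i}{\|g_i\|},\xi_i\Big\rangle\Big|^q.$$
Average over $S$ and integrate $(j,a)$ against $\pi$. Since the $\xi_i$ do not depend on $S$, (13) yields
$$\mathbb E\Big[1_{\{S\text{ good}\}}\sum_{j\notin S}|X_j^*w|_{j,*}^q\Big]\le(2q\Delta)^{q/2}\sum_i\int|\langle a,\xi_i\rangle|^q\,(\pi\Pi)(i,da)\le2p\,(2q\Delta)^{q/2}.$$
The probability that $S$ is good and (14) fails is thus at most $2p(32q\Delta)^{q/2}$, which is at most $1/N$ for small $c_0$.

In part (b), $|X_j^*w|_{j,*}=\|\sum_is_iH_i^*u_i\|$, where the $H_i$ are the block rows of $H^{S,j}$. As a function of the coins, this is convex and $\sqrt{2\Delta}$-Lipschitz. Its second moment is at most $2\|H^{S,j}\|_F^2\le2m\Delta$. By Lemma 1, with probability at least $1-C/N$ it is at most
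$$\sqrt{2m\Delta}+C\sqrt{\Delta\log N}\le1/4$$
for all $j\notin S$. This proves (14) in both parts.

Finally, since $5k\le p$, we can draw four sets $I'$ uniformly at random, disjoint from $I$ and from one another. With probability at least $1-C/N$, all four resulting vectors $w$ are defined and satisfy (14). Their average $\bar w$ has norm at most $2\sqrt{km}$ and satisfies $X_i^*\bar w=\xi_i$ on $I$. Any $j\notin I$ lies in at most one of the four sets, so
$$|X_j^*\bar w|_{j,*}\le\tfrac14\big(1+\tfrac34\big)<\tfrac12.\qquad∎$$
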